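# Failure of Correctly Specified Bayesian Learning in Linear-Gaussian Games with Private Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether players who make no mistakes eventually learn a fixed economic state. Finitely many myopic players repeat a linear-quadratic game with a Gaussian state. They share the correct model and the correct prior. They observe neither payoffs nor each other's actions, and each sees a noisy signal of the state minus $\gamma$ times the aggregate action. They learn the state if the signal is public or if $\gamma\le1$. We show that in every symmetric game with $\gamma>1$, any nondegenerate private noise stops learning: with probability one, the players' estimates converge to wrong and different values. For two players, this threshold is where the multiplier that Murooka and Yamamoto (2021) derive for doubly misspecified players changes sign. As the correlation $\rho$ of the noise tends to one, the limiting posterior variance is of exact order $(1-\rho)^{1/(2\gamma-1)}$. Learning also fails in asymmetric games with $\gamma>1$ if individual signals are noisy enough and the noise nearly averages out across players.

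**JEL Codes:** C73, D82, D83

**Keywords:** Bayesian learning, private monitoring, higher-order beliefs, confounded learning

## 1 Introduction

Applied models usually assume that players know their environment, on the grounds that a parameter which stays fixed will be learned from experience. The literature on misspecified learning has qualified this argument. Murooka and Yamamoto (2021) study players who learn from a public signal and may be wrong about each other's models. Such players mispredict each other's hidden actions, and so they misread the signal. Murooka and Yamamoto (2023, 2025) show that an arbitrarily small error of this kind can destroy correct learning.

These results measure misspecification against a benchmark in which correctly specified players learn the truth. But the benchmark has two special features. Nobody is wrong about anybody, and, because the signal is public, nobody is even *uncertain* about anybody. Which feature is responsible for correct learning? We show that the first is not enough. Learning can fail among players who share the correct prior, understand the equilibrium, and use Bayes' rule exactly.

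To fix ideas, let $\theta$ be the log riskiness of an activity. Each person reduces her exposure with elasticity $\gamma$ as her estimate of the risk rises, and she sees a noisy measure of the overall incident rate. A low rate may mean that the activity is safe, or that others are being careful. If everyone sees the same measure, each person knows what the others believe. She can then correct for their precautions, and she learns $\theta$. If the measures differ slightly, she must estimate the others' precautions, which depend on their estimates of her precautions, and so on. We show that when exposure is elastic ($\gamma>1$), identical people never resolve this inference problem.

Formally, we consider $N\ge2$ myopic players with linear best responses and a Gaussian state. Actions are scaled so that everyone would choose $\theta$ under complete information. In each period, a player observes only $\theta-\gamma\bar x$ plus Gaussian noise, where $\bar x$ is the aggregate action. The equilibrium is unique, and we obtain three main results.

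First, there is a sharp threshold. In a symmetric game with nondegenerate private noise, players learn the state if and only if $\gamma\le1$ (Proposition 2). This holds for any number of players, any prior variance, and any correlation $\rho<1$ of the noise. At $\rho=1$, players learn the state for every $\gamma$.

Second, the failure is large relative to its cause. In a symmetric game with $\gamma>1$, private noise with variance of order $1-\rho$ leaves a permanent posterior variance of order $(1-\rho)^{1/(2\gamma-1)}$ (Proposition 4).

Third, symmetry is not necessary for failure. Suppose that $\gamma>1$, that a single signal is noisy enough, and that the noise nearly averages out across players. Then the aggregate action converges to $\theta/\gamma$, and the signals become pure noise (Proposition 5). This covers an open set of weights and noise covariances.

The threshold ties rational learning to misspecified learning. With two players, it is the point at which the multiplier for two-sided double misspecification in Murooka and Yamamoto (2021) turns negative. Beyond this point, players who ignore their differences of opinion drift apart. Players who account for these differences avoid the drift, but they stop learning.

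The difficulty is that the signals are endogenous and private, so expectations of every order affect how a signal is read. We collect these expectations in one generating function. If learning were complete, this function would acquire a zero. The zero must move toward the origin by a fixed distance each time uncertainty is halved, and it cannot cross the origin. Hence uncertainty can be halved only finitely many times.

Our proofs use the linear-Gaussian structure. We do not settle nonlinear games, or asymmetric games with $\gamma>1$ outside Proposition 5.

Section 2 presents the model, and Section 3 describes the possible long-run outcomes. Section 4 states the main results, and Section 5 explains the method. Section 6 discusses the literature. Proofs are in the appendix.

## 2 Setup

There are players $i=1,\dots,N$ with $N\ge 2$, and periods $t=1,2,\dots$. An unobservable state $\theta\sim N(0,v)$ with $v>0$ is drawn once. In period $t$, player $i$ chooses an action $x_i^t\in\mathbb R$. The aggregate action is $\bar x^t=\sum_i\omega_ix_i^t$, where the weights $\omega_i>0$ sum to one. Player $i$ then privately observes
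$$y_i^t=Y_t+\varepsilon_i^t,\qquad Y_t=\theta-\gamma\bar x^t. \tag{1}$$
The noise vectors $(\varepsilon_i^t)_i$ are centered Gaussian, i.i.d. over time, and independent of $\theta$, with $\operatorname{Var}\varepsilon_i^t=\sigma_i^2>0$. Players observe nothing else. In particular, they do not observe their payoffs. All of this is common knowledge.

Players are myopic. Stage payoffs are quadratic and strictly concave in own action, and the first-order condition is
$$x_i^t=E_i^t\left[(1-r)\theta+r\bar x^t\right],\qquad r<1, \tag{2}$$
where $E_i^t$ is the expectation given $y_i^1,\dots,y_i^{t-1}$. Actions are strategic complements if $r>0$ and substitutes if $r<0$. An *equilibrium* is a strategy profile with square-integrable actions that satisfies (2) in every period. We write
$$\kappa=r+\gamma(1-r).$$
Note that $\kappa>1$ if and only if $\gamma>1$.

The example in the introduction has payoff $-(x_i-\theta)^2$, so $r=0$. Cournot competition with an unknown demand intercept has $r=-N$ and $\gamma=N/(N+1)$.

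One can also read (1) and (2) as a linearization of a symmetric game in Murooka and Yamamoto (2021). If the mean signal there is $Q(x,\theta)$ and the complete-information equilibrium is $x^*(\theta)$, then
$$\gamma=-\frac{1}{Q_\theta}\sum_iQ_{x_i}\frac{dx_i^*}{d\theta}.$$
Thus $\gamma>1$ means that the equilibrium response to the state more than offsets its direct effect on the signal. In their model, payoffs carry no information beyond the signal. We impose this property directly.

Let $\mathcal H$ be the closed linear span of $\theta$ and the noise terms, with inner product $\langle f,g\rangle=E[fg]$. Let $P_i^t$ be the orthogonal projection onto the span of $y_i^1,\dots,y_i^{t-1}$, and let
$$T_t=\sum_i\omega_iP_i^t,\qquad B_t=(1-r)T_t(1-rT_t)^{-1}.$$
The operator $T_t$ takes the average expectation. Both operators are self-adjoint with spectrum in $[0,1]$.

**Lemma 1.** *There is an equilibrium, and its actions are unique almost surely. Actions are linear in past signals, and $\bar x^t=B_t\theta$.*

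Player $i$'s posterior variance $v_i^t=\|\theta-P_i^t\theta\|^2$ is deterministic and decreases to a limit $v_i^\infty$.

**Definition 1.** Learning is *complete* if $v_i^\infty=0$ for all $i$.

**Definition 2.** Monitoring is *public* if $\varepsilon_1^t=\dots=\varepsilon_N^t$. The game is *symmetric with private monitoring* if $\omega_i=1/N$ and $\sigma_i=\sigma$ for all $i$, and the noise terms of any two players have the same correlation $\rho\in(-\frac1{N-1},1)$.

The bounds on $\rho$ say exactly that the noise covariance matrix is nonsingular.

## 3 Long-Run Outcomes

### 3.1 Long-Run Outcomes: Characterization

Our first proposition identifies the only way in which learning can fail.

**Proposition 1 (Long-Run Outcomes).**

*(i) If $\gamma\le1$ or monitoring is public, then learning is complete.*

*(ii) If $\gamma>1$, then $\theta=\theta_c+\theta_d$ for independent, possibly degenerate, Gaussian variables $\theta_c$ and $\theta_d$ with the following properties. Every player learns $\theta_c$, the aggregate action converges in mean square to $\theta_c+\theta_d/\gamma$, and*
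$$\sum_i\omega_iv_i^\infty=\Big(1-\frac1\kappa\Big)\operatorname{Var}\theta_d,\qquad 
\lim_{t\to\infty}\sum_i\omega_i\|P_i^t\theta-T_t\theta\|^2=\frac1\kappa\sum_i\omega_iv_i^\infty. \tag{3}$$

The component $\theta_d$ is confounded. Because players are unsure of it, they underreact to it, by just enough that their actions cancel it from the signal. The second equation in (3) says that incomplete learning always comes with permanent disagreement. The proposition leaves open whether $\theta_d$ is ever nonzero.

### 3.2 Comparison with Misspecified Players

Suppose that each player wrongly believes that everyone sees her signal. She then plays her estimate $m_i^t$ and treats $y_i^t+\gamma m_i^t$ as an unbiased signal of $\theta$. With a gain $\ell_t\approx1/t$, the estimates of two such players satisfy
$$m_1^{t+1}-m_2^{t+1}=\big(1+(\gamma-1)\ell_t\big)(m_1^t-m_2^t)+\ell_t(\varepsilon_1^t-\varepsilon_2^t). \tag{4}$$
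A player with a higher estimate believes that the others are offsetting more of the state, so she infers a higher state from the same signal. When $\gamma>1$, this effect makes disagreement grow like $t^{\gamma-1}$.

The same threshold appears in steady states. With two symmetric players, player 1's consistency condition is $(1-\gamma)x_1=\theta-\gamma(x_1+x_2)/2$. For $\gamma\neq2$, the slope of her asymptotic Nash equilibrium correspondence is therefore $NE_1'=-\gamma/(2-\gamma)$. The multiplier in Proposition 4 of Murooka and Yamamoto (2021) becomes
$$\frac1{1-NE_1'NE_2'}=\frac{(2-\gamma)^2}{4(1-\gamma)},$$
which changes sign at $\gamma=1$.

These calculations do not apply to rational players. Their estimates are martingales with bounded variance, and they use their signals to detect disagreement. One might therefore expect rationality to restore correct learning.

## 4 Failure of Learning

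### 4.1 Symmetric Games

The following is our main result.

**Proposition 2 (Threshold for Complete Learning).** *Suppose that the game is symmetric with private monitoring. Then learning is complete if and only if $\gamma\le1$. If $\gamma>1$, then with probability one, every player's estimate of $\theta$ converges to a wrong value, and no two players have the same limit.*

When $\gamma>1$, the correct-learning benchmark thus depends on the signal being exactly public. The data themselves are rich enough. Someone who saw all the signals could compute $\bar x^t$, recover $\theta+\varepsilon_i^t$, and learn the state.

**Remark 1.** Experimentation does not help. Suppose that the other players follow their linear strategies and player $i$ deviates. Her signals then differ from the equilibrium ones by a linear function of her own deviations. By induction she knows these deviations, so her information is unchanged. In particular, when payoffs are $-(x_i-\theta)^2$, our equilibrium is a Nash equilibrium for every discount factor.

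The failure can be large. Define
$$p=\frac{1+(N-1)\rho}{N}\,\sigma^2,\qquad q=\frac{\sigma^2-p}{1-r}.$$
Here $p$ is the variance of the average noise, and $q$ is the variance of the idiosyncratic noise, adjusted for strategic interaction. Both are positive under private monitoring.

**Proposition 3 (Full Confounding).** *Suppose that the game is symmetric with private monitoring, that $\gamma>1$, and that $(\gamma-1)(v+p)<q$. Then $\bar x^t\to\theta/\gamma$ in mean square, and $v_i^\infty=(1-1/\kappa)v$.*

For example, take two players with $r=0$, $\gamma=3/2$, and independent noise of variance $\sigma^2>2v$. Exactly one third of the prior variance remains forever.

### 4.2 Small Private Noise: Limit as $\rho\to1$

**Proposition 4 (Almost-Public Monitoring).** *Consider symmetric games with private monitoring, and fix $N$, $r$, $v$, $\sigma$, and $\gamma>1$. There are $c,C>0$ such that for all $\rho$ sufficiently close to one,*
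$$c(1-\rho)^{\frac1{2\gamma-1}}\le v_i^\infty\le C(1-\rho)^{\frac1{2\gamma-1}}.$$

The exponent comes from (4). For a long time, rational players behave almost like the misspecified players of Section 3.2. Their posterior variance falls like $1/t$, while the variance of their disagreement grows like $(1-\rho)t^{2\gamma-2}$. The two become comparable at a date of order $(1-\rho)^{-1/(2\gamma-1)}$. All later signals together reduce the posterior variance by only a bounded factor.

Since the exponent is less than one, the ratio of the permanent error to the private noise is unbounded as $\rho\to1$.

### 4.3 Asymmetric Games

We now allow unequal weights, unequal precisions, and general correlations.

**Proposition 5 (Failure without Symmetry).** *Fix $\gamma>1$, $r<1$, $v>0$, and $0<\underline\sigma\le\overline\sigma$ with $\underline\sigma^2>\kappa v$. There is $\delta>0$, independent of $N$, with the following property. If $\sigma_i\in[\underline\sigma,\overline\sigma]$ for all $i$ and*
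$$\sum_{i,j}\omega_i\omega_j\,|\operatorname{Cov}(\varepsilon_i^t,\varepsilon_j^t)|\le\delta^4, \tag{5}$$
*then $v_i^\infty>0$ for every $i$, $\sum_i\omega_iv_i^\infty=(1-1/\kappa)v$, and $E[(\bar x^t-\theta/\gamma)^2]=O(1/t)$.*

With independent noise, (5) holds whenever every weight is small. The condition $\underline\sigma^2>\kappa v$ prevents the aggregate response from jumping past $\theta/\gamma$ in a single period.

With a continuum of players and no aggregate noise, $Y_t$ would be a multiple $b_t\theta$ of the state, and a scalar recursion would show that $b_t$ vanishes like $1/t$. With finitely many players, $Y_t$ also contains accumulated noise. This noise can be of order $t^{-1/2}$, and so much larger than $b_t$. The proof shows that its covariance with each player's estimation error nevertheless stays small relative to $b_t$ at all dates.

## 5 Motion of Higher-Order Expectations

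In this section, the game is symmetric with private monitoring.

### 5.1 An Exact Recursion

Let $\nu_t$ be the spectral measure of $B_t$ at $\theta$. This is the finitely supported measure on $[0,1]$ such that $\int u^n d\nu_t=\langle\theta,B_t^n\theta\rangle$ for all $n\ge0$. When $r=0$, its $n$th moment is the covariance between the state and the $n$th-order average expectation of the state.

Put $d\mu_t=(1-u)d\nu_t$, and define
$$V_t(\beta)=\int\frac{d\mu_t}{1-\beta u},\quad F_t(\beta)=\int\frac{1-\gamma u}{1-\beta u}\,d\mu_t,\quad H_t(\beta)=\int\frac{(1-\gamma u)^2}{1-\beta u}\,d\mu_t .$$
Also let
$$n(\beta)=p+\frac q{1-\beta},\qquad a_t=V_t(0),\qquad k_t=F_t(0),\qquad S_t=p+q+H_t(0).$$

The number $a_t=\langle\theta,\theta-\bar x^t\rangle$ measures the remaining uncertainty. Since $1-B_t=(1-T_t)(1-rT_t)^{-1}$, the ratio $a_t/v_i^t$ lies between $1$ and $1/(1-r)$. The number $k_t$ measures the informativeness of the current signal. When $r=0$, it is the posterior covariance between the signal and the state.

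**Lemma 2.** *The measure $\nu_t$ has an atom at $0$ and no atom at $1$. As rational functions of $\beta$,*
$$V_{t+1}(\beta)=V_t(\beta)-\frac{F_t(\beta)^2}{n(\beta)+H_t(\beta)},\qquad V_1(\beta)=v. \tag{6}$$

This is the Kalman variance update, with the idiosyncratic noise rescaled by $1/(1-\beta)$. In particular, $\Delta_t:=a_t-a_{t+1}=k_t^2/S_t$.

For $\beta\ne0$, write $\xi=\gamma/\beta$. Then $F_t=(1-\xi)V_t+\xi a_t$ and $H_t=(1-\xi)F_t+\xi k_t$. Substituting these into (6) gives
$$F_{t+1}(\beta)=\frac{n(\beta)+\gamma k_t/\beta}{n(\beta)+H_t(\beta)}\,F_t(\beta)-\frac\gamma\beta\,\Delta_t. \tag{7}$$

### 5.2 A Barrier to Learning

The next lemma shows that a suitable sign change of $F_t$ limits all future learning. Let $a_\infty=\lim_t a_t$.

**Lemma 3.** *Fix $\gamma>1$, $p_0>0$, and a nonzero $\beta_*<1$. There are $\bar a,c>0$, depending only on these numbers, with the following property. If $p\ge p_0$ and in some period $t_0$*
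$$a_{t_0}\le\bar a,\qquad\beta_*k_{t_0}>0,\qquad\beta_*F_{t_0}(\beta_*)\le0,$$
*then $a_\infty\ge c\,a_{t_0}$.*

To see where the sign change comes from, suppose that $k_t=F_t(0)$ is positive, so that a high signal indicates a high state. Because $\nu_t$ has no atom at $1$,
$$F_t(1)=\operatorname{Cov}(\theta,Y_t)=(1-\gamma)v+\gamma a_t. \tag{8}$$
If $\gamma>1$ and learning is nearly complete, this unconditional covariance is negative. So $F_t$ changes sign between $0$ and $1$.

Under public monitoring, the commonly known part of the state is an atom of $\nu_t$ at $1$, and the first equality in (8) fails. Any private noise removes this atom.

## 6 Related Literature

The closest work is Murooka and Yamamoto (2021, 2023, 2025). The multiplier in Section 3.2 is theirs, as is the idea that unrecognized differences in beliefs reinforce themselves when actions are hidden. Frick, Iijima, and Ishii (2020) find a related fragility in social learning. In all these papers, some player has a wrong model. We show that the same feedback defeats learning when all models are correct.

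Confounded learning by correctly specified agents goes back to McLennan (1984) and, in social learning, to Smith and Sørensen (2000). Danenberg and Wolitzky (2026) obtain confounding when agents move in sequence and observe outcomes rather than actions. Our players move repeatedly and have no exogenous signals, and their differences in information may be arbitrarily small. The idea that corrective actions can hide a fundamental also appears in the static model of Bond, Goldstein, and Prescott (2010).

In Aghion, Bolton, Harris, and Jullien (1991) and Kaji, Kandori, and Yamamoto (2026), a single agent may fail to learn because her actions do not vary enough to identify the parameter. In our model, any known sequence of actions identifies the state.

Vives (1993) and Amador and Weill (2012) study Gaussian learning from noisy observations of actions in a continuum population. Our model has the infinite regress of expectations identified by Townsend (1983). Bonatti, Cisternas, and Toikka (2017) avoid this regress through a public signal, and Cisternas and Kolb (2020) through one-sided private monitoring. Babichenko (2026) represents equilibria of finite-horizon linear-Gaussian games as fixed points in impulse responses.

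The rescaling of private noise in Lemma 2 is the device that Huo and Pedroni (2020) use to solve beauty contests. Almost-public monitoring was introduced for repeated games by Mailath and Morris (2002).

## A Proofs

Throughout, let
$$e_i^t=(1-P_i^t)\theta,\qquad w_i^t=(1-P_i^t)Y_t,\qquad \eta_i^t=w_i^t+\varepsilon_i^t,\qquad s_i^t=\|\eta_i^t\|^2.$$
The variable $\eta_i^t$ is player $i$'s innovation, so
$$P_i^{t+1}f=P_i^tf+\langle\eta_i^t,f\rangle\,\eta_i^t/s_i^t. \tag{9}$$
We write $f\asymp g$ if $f/g$ lies between two positive constants.

### A.1 Proof of Lemma 1

Suppose that the claim holds before period $t$. Then past signals lie in $\mathcal H$, and $E_i^t$ agrees with $P_i^t$ on $\mathcal H$.

Put $\chi=(1-r)\theta+r\bar x^t$. Condition (2) is equivalent to
$$x_i^t=E_i^t\chi\ \text{ for all } i,\qquad \Big(1-r\sum_i\omega_iE_i^t\Big)\chi=(1-r)\theta.$$
The operator in parentheses is self-adjoint and at least $\min\{1,1-r\}$. So it is invertible both on $L^2$ and on the invariant subspace $\mathcal H$. Hence $\chi$ is unique and lies in $\mathcal H$, and $\bar x^t=T_t\chi=B_t\theta$. *Q.E.D.*

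### A.2 Proof of Proposition 1

The increasing projections $P_i^t$ converge strongly to a projection $P_i^\infty$. So $T_t$ and $B_t$ converge strongly to the corresponding operators $T_\infty$ and $B_\infty$, and $Y_t\to Y_\infty=(1-\gamma B_\infty)\theta$.

The time average of player $i$'s signals converges in mean square to $Y_\infty$. Thus $P_i^\infty Y_\infty=Y_\infty$ for all $i$, which implies
$$(1-B_\infty)(1-\gamma B_\infty)\theta=0.$$
Note also that $B_\infty f=f$ holds if and only if $P_i^\infty f=f$ for all $i$.

If $\gamma\le1$, the only root of $(1-u)(1-\gamma u)$ in $[0,1]$ is $u=1$. So $B_\infty\theta=\theta$, and learning is complete.

If $\gamma>1$, then $\theta=\theta_c+\theta_d$ with $B_\infty\theta_c=\theta_c$ and $B_\infty\theta_d=\theta_d/\gamma$. These components are orthogonal, and hence independent. Moreover $T_\infty\theta_d=\theta_d/\kappa$. The two left-hand sides in (3) equal $\langle\theta,(1-T_\infty)\theta\rangle$ and $\langle\theta,T_\infty(1-T_\infty)\theta\rangle$, which gives (3).

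Under public monitoring, $T_\infty$ is a projection, so $\theta_d=0$. *Q.E.D.*

### A.3 Proof of Lemma 2

The state and the signals before period $t$ are obtained from the state and the noise terms by a triangular linear map with unit diagonal. Since the noise covariance is nonsingular, they are linearly independent. Thus $\theta$ is not in the span of all the signals, which gives the atom at $0$. Also, the signal spaces of two players intersect only in $0$, so $1$ is not an eigenvalue of $T_t$ or $B_t$.

Permutations of the players act isometrically on $\mathcal H$. By induction, they fix $Y_t$ and commute with $T_t$. We work in the subspace of vectors fixed by all permutations, which contains $\theta$. Dropping the index $t$, (9) becomes
$$T_{t+1}f=Tf+\frac{\langle\bar\eta,f\rangle}{s}\,\bar\eta,\qquad\bar\eta=(1-T)Y+\bar\varepsilon,\qquad s=\sigma^2+\langle Y,(1-T)Y\rangle,$$
where $\bar\varepsilon$ is the current average noise.

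For a nonzero $h<1$, let $R=(1-hT)^{-1}$ and $J=(1-T)R=(1-(1-h)R)/h$. The Sherman–Morrison formula gives
$$\langle\theta,J_{t+1}\theta\rangle=\langle\theta,J\theta\rangle-\frac{(1-h)\langle\theta,R\bar\eta\rangle^2}{s-h\langle\bar\eta,R\bar\eta\rangle}.$$
Since $T\bar\varepsilon=0$, we have $\langle\theta,R\bar\eta\rangle=\langle\theta,JY\rangle$ and
$$s-h\langle\bar\eta,R\bar\eta\rangle=\sigma^2-hp+(1-h)\langle Y,JY\rangle.$$

Now set $1-h=(1-r)(1-\beta)$. Then $J=(1-B)(1-\beta B)^{-1}$ and $(\sigma^2-hp)/(1-h)=n(\beta)$. As $Y=(1-\gamma B)\theta$, we obtain (6) on an interval of values of $\beta$, and hence as an identity of rational functions. *Q.E.D.*

We record a consequence for later use. Let
$$\ell_t=\frac{k_t}{S_t},\qquad\varphi_t(u)=1-\ell_t(1-\gamma u),\qquad D_t=\int u\,d\mu_t,\qquad M_t=\int u(1-u)\,d\mu_t.$$
Completing the square in (6) gives
$$V_{t+1}=\int\frac{\varphi_t^2\,d\mu_t}{1-\beta u}+\ell_t^2n-\frac{(F_t-\ell_t(n+H_t))^2}{n+H_t}.$$
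The last term vanishes to second order at $\beta=0$. Comparing the coefficients of $\beta$ and $\beta^2$, we get
$$D_{t+1}=\int u\varphi_t^2\,d\mu_t+\ell_t^2q, \tag{10}$$
$$M_{t+1}=\int u(1-u)\varphi_t^2\,d\mu_t+\frac1{S_t}\Big(\int u(1-\gamma u)\varphi_t\,d\mu_t-\ell_tq\Big)^2. \tag{11}$$

### A.4 Proof of Lemma 3

Since $k_t=a_t-\gamma D_t$, equation (10) implies
$$k_{t+1}=k_t-\ell_tk_t-\gamma\int u(\varphi_t^2-1)\,d\mu_t-\gamma\ell_t^2q.$$
We have $|k_t|\le\gamma a_t$ and $S_t\ge p_0+q$. So for $a_t\le1$,
$$k_{t+1}=k_t\,(1+O(a_t)), \tag{12}$$
with a constant that depends only on $\gamma$ and $p_0$. Let $\varsigma$ be the sign of $\beta_*$. If $\bar a$ is small, (12) shows that $\varsigma k_t>0$ for all $t\ge t_0$.

Let $I$ be the closed interval between $0$ and $\beta_*$. There is $L>0$, depending only on $\gamma$ and $\beta_*$, such that $|F_t'|\le La_t$ on $I$. Put $c_1=\gamma/(2L|\beta_*|)$, and define
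$$\beta_{t_0}=\beta_*,\qquad\beta_{t+1}=\beta_t-\varsigma c_1\Delta_t/a_t.$$
We claim that $\beta_t\in I\setminus\{0\}$ and $\varsigma F_t(\beta_t)\le0$ for all $t\ge t_0$.

Suppose that this holds in period $t$. Since $\varsigma F_t(0)>0$, we have $|k_t|\le La_t|\beta_t|$. For small $\bar a$, it follows that
$$c_1\Delta_t/a_t\le c_1L^2a_t\beta_t^2/p_0\le|\beta_t|/2.$$
So $\beta_{t+1}\in I$ and $|\beta_{t+1}|\ge|\beta_t|/2$.

Again for small $\bar a$, we have $0<\gamma k_t/\beta_{t+1}\le2\gamma La_t\le p_0$. Hence the fraction multiplying $F_t$ in (7) lies in $(0,2]$ at $\beta=\beta_{t+1}$. The bound on $F_t'$ gives $\varsigma F_t(\beta_{t+1})\le Lc_1\Delta_t$. Therefore
$$\varsigma F_{t+1}(\beta_{t+1})\le2Lc_1\Delta_t-\gamma\Delta_t/|\beta_*|=0,$$
which proves the claim.

Because $\beta_t$ never reaches zero, $\sum_{t\ge t_0}\Delta_t/a_t\le|\beta_*|/c_1$. Each term is at most $\gamma^2\bar a/p_0$, which we may take to be at most $1/2$. Thus
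$$a_\infty=a_{t_0}\prod_{t\ge t_0}(1-\Delta_t/a_t)\ge a_{t_0}\exp(-2|\beta_*|/c_1).$$
*Q.E.D.*

### A.5 Proof of Proposition 2

By Proposition 1, we may assume $\gamma>1$. Suppose that learning is complete, so that $a_t\to0$.

By Lemma 2, $a_t>0$ for every $t$. By (12), the sign of $k_t$ is eventually constant. It is not zero, since otherwise $a_t$ would be eventually constant. Fix a late period $t_1$ from which the sign is constant. There are two cases.

*Case 1: $k_{t_1}>0$.* Taking $t_1$ large, (8) gives $F_{t_1}(1)<0$. By continuity, $F_{t_1}(\beta_*)<0$ for some $\beta_*\in(0,1)$.

*Case 2: $k_{t_1}<0$.* As $\beta\to-\infty$, $F_{t_1}(\beta)$ converges to $\mu_{t_1}(\{0\})>0$. So $F_{t_1}(\beta_*)>0$ for some $\beta_*<0$.

In both cases, $\beta_*k_t>0$ for all $t\ge t_1$. So the fraction in (7) is positive at $\beta_*$, and the inequality $\beta_*F_t(\beta_*)\le0$ persists for all $t\ge t_1$. Applying Lemma 3 in a sufficiently late period gives $a_\infty>0$, a contradiction.

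Hence $v_i^\infty>0$ for every $i$. Each estimate is a martingale bounded in $L^2$, so it converges almost surely. Its limiting error is Gaussian with positive variance. By (3) and symmetry, so is the limiting difference between any two estimates. These variables are therefore nonzero almost surely. *Q.E.D.*

### A.6 Proof of Proposition 3

We show by induction that $\nu_t$ is supported on $[0,1/\gamma)$. This is true for $\nu_1$, which is concentrated at $0$.

Suppose that it is true for $\nu_t$. For $\beta\in(1,\gamma]$, the values $V_t(\beta)$ and $F_t(\beta)$ are finite, and $H_t(\beta)\le\int(1-\gamma u)\,d\mu_t\le v$. So
$$n(\beta)+H_t(\beta)\le p-\frac q{\gamma-1}+v<0.$$
By (6), $V_{t+1}$ has no pole in $(1,\gamma]$. Hence $\nu_{t+1}$ has no atom in $[1/\gamma,1)$, and by Lemma 2 it has none at $1$.

The measures $\nu_t$ converge weakly to the spectral measure of $B_\infty$ at $\theta$, which therefore has no mass at $1$. So $\theta_c=0$, and Proposition 1 gives the result. *Q.E.D.*

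### A.7 Proof of Proposition 4

As $\rho\to1$, we have $p\to\sigma^2$ and $q\asymp1-\rho$. It suffices to show that $a_\infty\asymp q^{1/(2\gamma-1)}$. All constants below are independent of $q$ and $t$. Put
$$z_t=q\,t^{2\gamma-1},\qquad\Pi_t=\prod_{\tau<t}\varphi_\tau(1)^2.$$

*Step 1: The initial phase.* We claim that there are $K\ge1$ and $\bar z>0$ such that $D_t\le Kz_ta_t$ whenever $z_t\le\bar z$. Note that $D_1=0$. Suppose that the bound holds through period $t$. In this step, the implied constants do not depend on $K$ as long as $K\bar z$ is small.

Since $k_\tau=a_\tau-\gamma D_\tau$ and $H_\tau(0)=a_\tau+O(D_\tau)$, for $\tau\le t$ we have
$$\frac1{a_{\tau+1}}-\frac1{a_\tau}=\frac{(k_\tau/a_\tau)^2}{S_\tau-k_\tau^2/a_\tau}=\frac{1+O(Kz_\tau)}p.$$
It follows that
$$a_{\tau+1}=\frac{p\,(1+O(Kz_\tau))}{\tau+p/v},\qquad\ell_\tau=\frac{1+O(Kz_\tau)}{\tau+p/v}\in(0,1). \tag{13}$$
So $0\le\varphi_\tau(u)\le\varphi_\tau(1)=1+(\gamma-1)\ell_\tau$ on $[0,1]$. For $\tau\le\tau'\le t+1$,
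$$\Pi_{\tau'}/\Pi_\tau=(\tau'/\tau)^{2\gamma-2}\exp\big(O(1/\tau+Kz_{\tau'})\big). \tag{14}$$

By (10), $D_{t+1}\le q\,\Pi_{t+1}\sum_{\tau\le t}\ell_\tau^2\le C_0z_{t+1}a_{t+1}$, where $C_0$ does not depend on $K$. Choosing $K=\max\{1,C_0\}$ and then $\bar z$ small proves the claim. From now on, we consider only periods with $z_t\le\bar z$.

*Step 2: Disagreement grows.* Let $d_t=D_t/(q\Pi_t)$ and $m_t=M_t/(q\Pi_t)$. By Step 1, $d_t=O(1)$. Equation (11) then gives $m_{t+1}\le m_t+O(q\Pi_t)$, so $m_t=O(z_t)$.

Since $\varphi_t(u)^2\ge\varphi_t(1)^2(1-2\gamma\ell_t(1-u))$, equation (10) gives $d_{t+1}\ge d_t-2\gamma\ell_tm_t$. Thus $d_t\ge d_\tau-O(z_t)$ for $\tau\le t$. Also, $d_2=\ell_1^2/\Pi_2$ is bounded away from zero. After reducing $\bar z$, we obtain
$$d_t\asymp1\quad\text{and}\quad d_\tau\le(1+O(z_t))\,d_t\qquad\text{for } t\ge2,\ \tau\le t. \tag{15}$$

*Step 3: A sign change appears.* Fix a small $z\in(0,\bar z]$, and let $t_0=\lfloor(z/q)^{1/(2\gamma-1)}\rfloor$. Use $|1-\gamma u|\le\gamma-1+\gamma(1-u)$ in (11). Together with (15), this gives, for $\tau<t_0$,
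$$m_{\tau+1}\le m_\tau+\frac{q\Pi_\tau}p\Big((\gamma-1)d_{t_0}(1+O(z))+\frac1{\Pi_\tau}\Big)^2.$$
By (14),
$$\sum_{\tau<t_0}\Pi_\tau=(1+O(z)+o(1))\,\frac{t_0\Pi_{t_0}}{2\gamma-1},$$
where $o(1)$ refers to $q\to0$. The terms involving $1/\Pi_\tau$ contribute $O(qt_0)=o(qt_0\Pi_{t_0})$. Summing and using (13),
$$M_{t_0}\le(1+O(z)+o(1))\,\frac{\gamma-1}{2\gamma-1}\cdot\frac{(\gamma-1)D_{t_0}^2}{a_{t_0}}.$$

Since $(\gamma-1)/(2\gamma-1)<1/2$, we can fix $z$ so that $M_{t_0}\le(\gamma-1)D_{t_0}^2/(2a_{t_0})$ for all small $q$. By (13)–(15), $D_{t_0}/a_{t_0}\asymp z$. So there is $\beta_*\in(0,1)$, independent of $q$, with $1-\beta_*\le(\gamma-1)D_{t_0}/(2a_{t_0})$. The Cauchy–Schwarz inequality now gives
$$F_{t_0}(\beta_*)=a_{t_0}-(\gamma-\beta_*)\int\frac{u\,d\mu_{t_0}}{1-\beta_*u}\le a_{t_0}-\frac{(\gamma-1)D_{t_0}^2}{(1-\beta_*)D_{t_0}+M_{t_0}}\le0.$$

By (13), $k_{t_0}>0$ and $a_{t_0}\asymp q^{1/(2\gamma-1)}$. For small $q$, Lemma 3 yields $c\,a_{t_0}\le a_\infty\le a_{t_0}$. *Q.E.D.*

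### A.8 Proof of Proposition 5

Constants in this proof depend only on $\gamma$, $r$, $v$, $\underline\sigma$, and $\overline\sigma$. We choose $\delta$ small relative to them.

Each variable below can be written as a finite sum $f=f_0\theta+\sum_{m\ge1}f_m$, where $f_0$ is a scalar and $f_m$ is in the span of the period-$m$ noise. Let $f^\circ=f-f_0\theta$, and define
$$[f]=\max\Big\{\sup_{m\ge1}\|f_m\|,\ \sum_{m\ge1}\frac{\|f_m\|}m\Big\},\qquad[f]_+=|f_0|+[f].$$
If $f$ involves only noise before period $\tau$, then $\|f^\circ\|^2\le\tau[f]^2$.

Let $k_j^\tau=\langle e_j^\tau,Y_\tau\rangle$ and $u_\tau=\langle\theta,T_\tau\theta\rangle/v$, so that $\sum_j\omega_jv_j^\tau=v(1-u_\tau)$. Write
$$Y_\tau=b_\tau\theta+Z_\tau,\qquad X_\tau:=(1-rT_\tau)Y_\tau=(1-\kappa T_\tau)\theta=\alpha_\tau\theta+X_\tau^\circ,$$
where $Z_\tau=Y_\tau^\circ$ and $\alpha_\tau=1-\kappa u_\tau$. By (9),
$$X_{\tau+1}=X_\tau-\sum_jg_j^\tau\eta_j^\tau,\qquad g_j^\tau=\kappa\omega_jk_j^\tau/s_j^\tau. \tag{16}$$

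We will show that in every period,
$$\alpha_\tau>0,\qquad\max\Big\{[Z_\tau],\ \Big|b_\tau-\frac{\alpha_\tau}{1-ru_\tau}\Big|,\ \max_j|k_j^\tau-b_\tau v_j^\tau|\Big\}\le\delta\alpha_\tau. \tag{17}$$
This holds for $\tau=1$. Suppose that it holds for all $\tau\le t$. Steps 1–4 prove it for $\tau=t+1$.

*Step 1: The state component.* For $\tau\le t$, (17) gives $u_\tau<1/\kappa$, $b_\tau\asymp\alpha_\tau$, and $b_\tau\le1+\delta$. Also $s_j^\tau\asymp1$, because $\|Y_\tau\|$ is bounded. Since $\sum_j\omega_jv_j^\tau\ge v(1-1/\kappa)$, equation (16) gives
$$\alpha_\tau-\alpha_{\tau+1}=\frac\kappa v\sum_j\frac{\omega_j(k_j^\tau)^2}{s_j^\tau}\asymp\alpha_\tau^2.$$
Hence $\alpha_\tau\le C/\tau$ and $\|Z_\tau\|=O(\delta)$. It follows that $s_j^\tau=\sigma_j^2+b_\tau^2v_j^\tau+O(\delta)$, and
$$v_j^{\tau+1}=\big(1/v_j^\tau+b_\tau^2/\sigma_j^2\big)^{-1}+O(\delta/\tau^2).$$
The main term is 1-Lipschitz in $v_j^\tau$. So for $\tau\le t+1$,
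$$v_j^\tau=\hat v_j^\tau+O(\delta),\qquad\hat v_j^\tau:=\Big(\frac1v+\frac1{\sigma_j^2}\sum_{l<\tau}b_l^2\Big)^{-1}\ge c. \tag{18}$$

Consequently, for $\tau\le t$,
$$g_j^\tau=\kappa\omega_jb_\tau(\pi_j^\tau+O(\delta)),\qquad \pi_j^\tau:=\Big(\frac{\sigma_j^2}v+\sum_{l\le\tau}b_l^2\Big)^{-1}\asymp1.$$
Put $G_\tau=\sum_jg_j^\tau$. Then $G_\tau\asymp\alpha_\tau$, and $G_\tau\le\kappa v/\underline\sigma^2+O(\delta)\le1-c$.

Write $\alpha_{\tau+1}=(1-G_\tau')\alpha_\tau$, so that $G_\tau'=\sum_jg_j^\tau k_j^\tau/(v\alpha_\tau)$. Note that $\pi_j^\tau$ is decreasing in $\sigma_j$, while $\hat v_j^\tau$ is nondecreasing. Chebyshev's sum inequality therefore gives
$$G_\tau'\le G_\tau\Big(\frac{1-u_\tau}{1-ru_\tau}+O(\delta)\Big).$$
The fraction is at most one. For $\tau\ge2$ it is at most $1-c$, because $u_\tau\ge u_2\ge c$. In particular, $G'_\tau$ is bounded away from one. We conclude that $\alpha_{t+1}>0$ and
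$$\alpha_\tau\asymp\frac1\tau\quad(\tau\le t+1),\qquad 0\le\frac{1-G_\tau}{1-G_\tau'}\le1-\frac c\tau\quad(2\le\tau\le t). \tag{19}$$

*Step 2: Individual expectations.* We claim that $[w_j^\tau]_+\le K/\tau$ for all $\tau\le t$, where $K$ is a constant. Take $\tau\le t+1$, and suppose that the bound holds before period $\tau$.

For $f$ with $f_0=0$, put $\hat f_l=\|f_l\|+l^{-1}\sum_{m<l}\|f_m\|$. Both $\sup_l\hat f_l$ and $\sum_l\hat f_l/l$ are at most $2[f]$. By (9),
$$P_j^\tau f=\sum_{l<\tau}c_j^l(\varepsilon_j^l+w_j^l),\qquad c_j^l=\langle\eta_j^l,f\rangle/s_j^l. \tag{20}$$
Here $|c_j^l|\le C(1+K)\hat f_l$. Hence $[P_j^\tau f]_+\le C(1+K)^2[f]$.

Next, $w_j^l=b_le_j^l+(1-P_j^l)Z_l$. So (9) gives
$$e_j^{l+1}=\Big(1-\frac{k_j^lb_l}{s_j^l}\Big)e_j^l-\frac{k_j^l}{s_j^l}\Big(\varepsilon_j^l+(1-P_j^l)Z_l\Big). \tag{21}$$
By Step 1, the first factor lies in $[0,1]$, and $k_j^l/s_j^l=O(1/l)$. Moreover, $(1-P_j^l)Z_l$ involves only noise before period $l$, and $[Z_l]=O(\delta/l)$. Therefore
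$$\|(e_j^\tau)_m\|\le\frac Cm\big(1+(1+K)^2\delta\big)\qquad(m\ge1).$$

Since $(e_j^\tau)_0=v_j^\tau/v\in[0,1]$, for $\tau\le t$ we get $[w_j^\tau]_+\le(C_0/\tau)(1+(1+K)^2\delta)$, with $C_0$ independent of $K$. Taking $K=2C_0$ and $\delta\le(1+K)^{-2}$ proves the claim. We have also shown that for $\tau\le t+1$ and $f_0=0$,
$$[P_j^\tau f]_+\le C[f],\qquad\|(e_j^\tau)_m\|\le C/m. \tag{22}$$

*Step 3: Average expectations.* Define the nondecreasing sequence
$$\Gamma_\tau=\delta^2+\sum_{l<\tau}\frac{[Z_l]}{\alpha_l\,l^2}.$$
By (17), $\Gamma_\tau=O(\delta)$ for $\tau\le t+1$.

Let $(\lambda_j)$ be any numbers with $|\lambda_j|\le\omega_j$. Condition (5) implies $\|\sum_j\lambda_j\varepsilon_j^l\|\le\delta^2$. Iterating (21) and using (22), we obtain
$$\Big[\sum_j\lambda_je_j^\tau\Big]\le C\Gamma_\tau\qquad(\tau\le t+1). \tag{23}$$
Hence $[\sum_j\lambda_jw_j^l]\le C\delta/l$ for $l\le t$.

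Now take $f$ with $f_0=0$. For each $l$, apply these bounds with $\lambda_j=\omega_j\operatorname{sgn}c_j^l$. This shows that $\sum_j\omega_j|c_j^l|\le C\delta\hat f_l$. For arbitrary $(\lambda_j)$, (5) also gives $\|\sum_j\lambda_jc_j^l\varepsilon_j^l\|\le C\delta^2\hat f_l$. Substituting both bounds into (20),
$$\Big[\sum_j\lambda_jP_j^\tau f\Big]_+\le C\delta[f]\qquad(\tau\le t+1). \tag{24}$$

*Step 4: Old noise decays faster than the state component.* We have $Y_\tau-X_\tau=rb_\tau T_\tau\theta+rT_\tau Z_\tau$ and $T_\tau\theta=\theta-\sum_j\omega_je_j^\tau$. So (23) and (24) give, for $\tau\le t+1$,
$$|b_\tau(1-ru_\tau)-\alpha_\tau|\le C\delta[Z_\tau],\qquad[Z_\tau-X_\tau^\circ]\le C(\alpha_\tau\Gamma_\tau+\delta[Z_\tau]). \tag{25}$$
In particular, $[Z_\tau]\le2[X_\tau]+C\alpha_\tau\Gamma_\tau$.

For $\tau\le t$, the noise component of (16) is
$$X_{\tau+1}^\circ=(1-G_\tau)X_\tau^\circ+R_\tau-\sum_jg_j^\tau\varepsilon_j^\tau,$$
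where
$$R_\tau=G_\tau(X_\tau^\circ-Z_\tau)+\sum_jg_j^\tau\big(P_j^\tau Z_\tau-b_\tau e_j^\tau\big)^\circ.$$
We have $|g_j^\tau|\le C\omega_j/\tau$ and $\delta[Z_\tau]\le\alpha_\tau\Gamma_\tau$. So (23)–(25) imply $[R_\tau]\le C\Gamma_\tau/\tau^2$.

The term $\sum_jg_j^\tau\varepsilon_j^\tau$ has norm at most $C\delta^2/\tau$, and it is the only term involving period-$\tau$ noise. Treating the supremum and the sum in $[\cdot]$ separately, and using (19) and $X_1^\circ=0$, we get
$$\frac{[X_{\tau+1}]}{\alpha_{\tau+1}}\le\max\Big\{C\delta^2,\ \Big(1-\frac c\tau\Big)\frac{[X_\tau]}{\alpha_\tau}+\frac{C\Gamma_\tau}\tau\Big\}.$$

Since $\Gamma_\tau$ is nondecreasing, induction gives $[X_\tau]\le C\alpha_\tau\Gamma_\tau$ for $\tau\le t+1$. Hence $[Z_\tau]\le C\alpha_\tau\Gamma_\tau$ as well. By the definition of $\Gamma_\tau$, this yields $\Gamma_{\tau+1}\le(1+C/\tau^2)\Gamma_\tau$. Thus $\Gamma_{t+1}\le C\delta^2$, and
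$$[Z_{t+1}]\le C\delta^2\alpha_{t+1}.$$

By (25), the second quantity in the maximum in (17) is $O(\delta^3\alpha_{t+1})$. By (22), the third satisfies
$$|k_j^{t+1}-b_{t+1}v_j^{t+1}|=|\langle e_j^{t+1},Z_{t+1}\rangle|\le C[Z_{t+1}].$$
No constant depends on $t$ or $N$. So for small $\delta$, (17) holds in period $t+1$, and hence in all periods.

*Step 5: Conclusion.* By (17) and (19), $\|Y_t\|^2\le b_t^2v+t[Z_t]^2=O(1/t)$. This is the stated bound on $\bar x^t-\theta/\gamma$. Since $\alpha_t\to0$, we have $u_t\to1/\kappa$, and so $\sum_j\omega_jv_j^\infty=(1-1/\kappa)v$. Finally, (18) shows that $v_j^\infty>0$ for every $j$. *Q.E.D.*
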